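# A Square-Root Law for Spectral Bias on Nearly Ideal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of kernel ridge regression is commonly read off the kernel's eigenvalues on an idealized measure, where a target of degree $\ell$ in dimension $d$ costs $d^\ell$ samples. Lavie and Ringel carried this cost over to arbitrary training sets, provided that the predictor is tested on the idealized measure. We determine how much of it remains when the predictor is tested on the data distribution itself. If that distribution is within total variation $\epsilon$ of the ideal one, the exponent that can be guaranteed is of order $\sqrt{\ell\log(1/\epsilon)}$. We prove this lower bound for every bounded target and every training set, on all product measures and on the sphere. Parities and single-index targets attain it. On the hypercube, at accuracy $\epsilon$, we also find the exact constant: the smallest possible exponent is $(1+o(1))\sqrt{2\ell\log(1/\epsilon)}$.

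## 1 Introduction

Kernel ridge regression (KRR) describes Gaussian process inference and very wide neural networks. It learns a target quickly when the target lies on eigenfunctions with large eigenvalues. On a symmetric measure this spectral bias is explicit. For a fully connected network (FCN) on the sphere or the hypercube, degree $\ell$ has eigenvalue of order $d^{-\ell}$ and needs about $d^\ell$ samples.

Real data are not symmetric. Lavie and Ringel (2024) handle this by training on an arbitrary dataset and measuring the predictor on a symmetric auxiliary measure $q$. They bound the resulting *cross-dataset learnability* by the eigenvalues on $q$. In their experiments, the same bound also tracks learning on the data distribution $p$. They give an example where the two notions separate, but in that example $p$ has very low entropy and is far from $q$.

One would like to strengthen their bound into a statement about the test error on $p$, at least when $p$ is close to $q$. Here we find how far this can be done. Removing about 2% of the hypercube already lowers the cost of a 16-bit parity from $d^{16}$ to $O(d^8)$, while the cross-dataset bound does not change. The collapse has a limit, however, and the same limit holds for all targets.

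**The results are as follows.**

- If $p$ is $\epsilon$-close to $q$, every bounded target with substantial weight above degree $\ell$ still pays the inverse eigenvalue of degree $c\sqrt{\ell\log(1/\epsilon)}$ (Theorem 3.1).
- For parity we locate the threshold degree, and show that ordinary KRR on i.i.d. data attains it (Theorem 4.1).
- At accuracy $\epsilon$, no target on the hypercube is more fragile than parity, even in the leading constant (Theorem 4.2 and Corollary 4.3).
- The full parity, which needs exponentially many uniform samples, needs $\exp(\Theta(\sqrt d\log d))$ samples under the best small perturbation. A square-root saving also occurs for every single-index target on the sphere (Section 5).

### 1.1 Related Works

*Kernels on ideal and non-ideal data.* The $d^\ell$ law on the sphere is due to Ghorbani et al. (2021). Bengio et al. (2006) and Simon et al. (2023) give exponential lower bounds for the full parity. Donhauser et al. (2021), Wortsman and Loureiro (2025) and Karkada et al. (2025) study anisotropic data. Tomasini et al. (2022) show that spectral predictions can fail in low dimension. These works do not treat arbitrary small perturbations of the ideal measure. Lavie and Ringel propose a lower bound on the test error in terms of the expected ratio $q/p$. That ratio is infinite once $p$ misses a set of positive $q$-mass, and we do not use it.

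*Polynomials with exceptional sets.* Parity agrees with a polynomial of degree $O(\sqrt{\ell\log(1/\epsilon)})$ outside an $\epsilon$ fraction of the cube. This degree is necessary for exact agreement (Smolensky, 1987) and for agreement in sign (Aspnes et al., 1994). Srinivasan et al. (2019) treat all symmetric functions. Our parity example uses the classical polynomial, and our parity lower bound adapts the argument of Aspnes et al. to squared error. The main new results are the lower bounds for *arbitrary* targets, which depend only on the spectrum. Their rank argument is in the tradition of Smolensky; see Chattopadhyay et al. (2026) for a recent blockwise use of his method.

*Noise sensitivity.* The strongest earlier route to a bound for all targets goes through polynomial threshold functions. Kane (2011) bounded their Gaussian noise sensitivity, and OpenAI (2026) proved the asymptotic Gotsman–Linial conjecture on the cube. A clipped polynomial is an average of threshold functions, so these results give an exponent $\Omega(\sqrt\ell)$. They cannot give the factor $\sqrt{\log(1/\epsilon)}$, because a threshold function of degree $O(\sqrt\ell)$ can have most of its weight at degree $\ell$. Our proofs do not use them. From this literature we borrow the random hashing of Peres (2004) and its product-space form (Blais et al., 2010).

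## 2 Learnability Near an Ideal Measure

Let $k$ be a kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. Let $\sigma^2>0$ be the ridge and $y$ a target with $|y|\le1$. Given a dataset $D$ of $P$ inputs, with Gram matrix $K$, the predictor is

$$\hat f_D(x)=\sum_{\mu,\nu=1}^P k(x,x_\mu)\,[(K+\sigma^2I)^{-1}]_{\mu\nu}\,y(x_\nu).$$

Its test error is $\mathrm{MSE}_p=\mathbb E_{x\sim p}(\hat f_D(x)-y(x))^2$.

The ideal measure $q$ is either a product probability measure on $d$ coordinates or the uniform measure on the sphere of radius $\sqrt d$. Products include the hypercube and sequences of independent tokens. Unmarked norms and inner products are those of $L^2(q)$.

On a product space we use the orthogonal Efron–Stein decomposition $f=\sum_{S\subseteq[d]}f_S$. The term $f_S$ depends only on the coordinates in $S$, has mean zero in each of them, and has *degree* $|S|$. On the hypercube this is the Fourier expansion. On the sphere, degree refers to spherical harmonics. We write $f_{\le r}$, $f_{\ge\ell}$ and so on for the corresponding projections.

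Let $y$ be an eigenfunction on $q$ with eigenvalue $\lambda$ and values $\pm1$. The theorem of Lavie and Ringel then reads

$$\mathcal L^{D,q}:=\langle \hat f_D,y\rangle\le\lambda P/\sigma^2\qquad\text{for every }D. \tag{1}$$

For general targets we use

$$\Lambda_r=\sup\{\|f_{>r}\|^2:\ \|f\|_{\mathcal H}\le1\}.$$

When the eigenfunctions have definite degrees, $\Lambda_r$ is the largest eigenvalue above degree $r$. Since $K(K+\sigma^2I)^{-2}\preceq I/(4\sigma^2)$, we have $\|\hat f_D\|_{\mathcal H}^2\le P/(4\sigma^2)$. Hence

$$\|(\hat f_D)_{>r}\|^2\le\frac{\Lambda_rP}{4\sigma^2}\qquad\text{for every }D. \tag{2}$$

Write $\mathrm{TV}(p,q)=\sup_A|p(A)-q(A)|$. Throughout, $0<\epsilon<1$ and $L=\log(1/\epsilon)$.

**Definition 2.1.** $P^*_\epsilon(y,\eta)$ is the least $P$ for which some $p$ with $\mathrm{TV}(p,q)\le\epsilon$ satisfies $\mathbb E_{D\sim p^P}\mathrm{MSE}_p\le\eta$.

### 2.1 Why a Small Perturbation Matters

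When $p=q$, Eq. (2) and orthogonality give

$$\mathrm{MSE}_q\ge\|y_{\ge\ell}\|^2-\sqrt{\Lambda_{\ell-1}P/\sigma^2}. \tag{3}$$

Equation (2) does not involve $p$, so only orthogonality is at risk when $p$ changes.

Consider the parity $x_1\cdots x_\ell$. It is a function of $t=x_1+\dots+x_\ell$, and on most of the cube $t$ takes only $O(\sqrt\ell)$ values. A polynomial of that degree in $t$ therefore fits parity on most of the cube. This polynomial is orthogonal to parity only because of its very large values on the remaining points. If those points are absent from the data, the kernel is free to use it.

## 3 A Target-Universal Bound on the Test Error

**Theorem 3.1.** *Let $q$ be a product measure and $\mathrm{TV}(p,q)\le\epsilon$. Let $\ell$ and $r$ be integers with*

$$\ell\ge25L,\qquad 1\le r\le\frac{\sqrt{\ell L}}{128}.$$

*Then for every kernel, every target $|y|\le1$ and every dataset of $P$ points,*

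$$\mathrm{MSE}_p\ \ge\ \|y_{\ge\ell}\|^2-11\epsilon^{1/4}-\sqrt{\Lambda_rP/\sigma^2}. \tag{4}$$

*On the sphere with $d\ge32\ell$, the same holds with the first two terms replaced by $\|y_{\ge8\ell}\|^2-16\epsilon^{1/4}$.*

The proof is in Appendix A. The dataset need not be drawn from $p$, and $p$ may be chosen with full knowledge of the kernel and the target. Compared with Eq. (3), the essential change is the degree at which the eigenvalue is evaluated.

**Corollary 3.2.** *In the product setting of Theorem 3.1, suppose that $\Delta=\|y_{\ge\ell}\|^2-11\epsilon^{1/4}-\eta>0$. Then*

$$P^*_\epsilon(y,\eta)\ge\Delta^2\sigma^2/\Lambda_r .$$

The proof rests on a rank bound. Multiplication by a polynomial of degree $r$ cannot connect Fourier characters that differ in more than $r$ places. If the polynomial is changed on a small set, the block connecting such characters has small rank, however large the changes are. We apply this on random cubes embedded in the input space. We then combine the resulting identities into a filter that passes degrees above $O(r^2/L)$ and nearly annihilates the altered polynomial.

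### 3.1 Symmetries and the Eigenvalue $\Lambda_r$

An *FCN kernel* is a kernel of the form

$$k(x,x')=\kappa(x\cdot x'/d),\qquad \kappa(u)=\sum_{j\ge0}a_ju^j,\qquad a_j\ge0,\quad\sum_ja_j\le1 .$$

We call it *full* if $a_j>0$ for all $j$ and $\log(1/a_j)=O(j\log j)$. Examples are the Gaussian kernel and the normalized ReLU neural tangent kernel with biases.

On both the hypercube and the sphere, every FCN kernel satisfies

$$\Lambda_r\le\binom d{r+1}^{-1}\qquad\text{for }r+2\le d/2. \tag{5}$$

This is the usual degeneracy argument. The trace is at most one, and the eigenvalue $\lambda_j$ of degree $j$ has multiplicity at least $\binom dj$. On the sphere the multiplicities increase with $j$. On the cube $\lambda_{j+2}\le\lambda_j$ (Yang and Salman, 2020), because

$$\lambda_j-\lambda_{j+2}=\mathbb E\Big[\kappa\Big(\tfrac1d\textstyle\sum_{i\ge3}x_i\Big)\,x_3\cdots x_{j+2}\Big]\ge0 .$$

For fixed $\ell$ and $\epsilon$ in its range, Theorem 3.1 therefore gives a sample complexity of $d^{\Omega(\sqrt{\ell L})}$.

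## 4 Tightness

In this section $q$ is uniform on $\{\pm1\}^d$. Let $\tau_\ell(v)$ be the probability that a sum of $\ell$ independent uniform signs exceeds $v$. We use the standard estimates

$$\tau_\ell(v)\le e^{-v^2/(2\ell)}\ \ (v\ge0),\qquad \log\tau_\ell(v)=-(1+o(1))\frac{v^2}{2\ell}\ \ (\sqrt\ell\ll v\ll\ell). \tag{6}$$

**Theorem 4.1.** *Let $y=x_1\cdots x_\ell$, $t=x_1+\dots+x_\ell$ and $1\le r<\ell\le d$.*

*(a) If $\mathrm{TV}(p,q)\le\epsilon$, then for every kernel and dataset,*

$$\mathrm{MSE}_p\ge1-\frac{\epsilon}{\tau_\ell(r)}-\sqrt{\Lambda_rP/\sigma^2}.$$

*(b) Let $r\equiv\ell\pmod2$ and let $p$ be supported on $\{|t|\le r\}$. For every full FCN kernel,*

$$\mathbb E_{D\sim p^P}\mathrm{MSE}_p\le\frac{(1+\sigma^{-2})^2}{\min_{j\le r}a_j}\cdot\frac{\sigma^2}{P}\Big(\frac{30\,\ell d}{r^2}\Big)^r .$$

*This applies in particular to $p=q(\,\cdot\mid|t|\le r)$, for which $\mathrm{TV}(p,q)=2\tau_\ell(r)$.*

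The proof is in Appendix B. By Eq. (6), the two parts meet at $r=(1+o(1))\sqrt{2\ell L}$ when $1\ll L\ll\ell$, for any fixed accuracy in $(0,1)$.

For example, take $\ell=16$ and $r=8$. The removed mass is $2\cdot697/2^{16}<0.022$. If $d^8\ll P\ll d^{16}$, the expected test error tends to zero. By Eq. (1), the cross-dataset learnability tends to zero as well.

Next we show that the constant $\sqrt2$ is a barrier for all targets, as long as the predictor is rarely large on the data.

**Theorem 4.2.** *For every $\delta\in(0,1)$ and $M\ge1$ there is $C$ with the following property. Suppose that*

$$L\ge C,\qquad \ell\ge CL,\qquad r\le(1-\delta)\sqrt{2\ell L},\qquad \Lambda_rP\le\sigma^2\epsilon .$$

*For every kernel, target $|y|\le1$, dataset and distribution $p$ satisfying $\mathrm{TV}(p,q)\le\epsilon$ and $p(|\hat f_D|>M)\le\epsilon$,*

$$\mathrm{MSE}_p\ge\|y_{\ge\ell}\|^2-\delta .$$

The condition on $\hat f_D$ holds automatically, with $M=2$, when $\mathrm{MSE}_p\le\epsilon$. This gives an unconditional statement.

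**Corollary 4.3.** *Fix a full FCN kernel, a ridge, and $c\in(0,1]$. Define*

$$\alpha(\ell,\epsilon)=\liminf_{d\to\infty}\ \min_{|y|\le1,\ \|y_{\ge\ell}\|^2\ge c}\ \frac{\log P_\epsilon^*(y,\epsilon)}{\log d}.$$

*As $L\to\infty$ and $\ell/L\to\infty$,*

$$\alpha(\ell,\epsilon)=(1+o(1))\sqrt{2\ell\log(1/\epsilon)},$$

*and the $\ell$-bit parity attains this rate.*

Both statements are proved in Appendix C.

## 5 Vignettes

### 5.1 The Full Parity on Nearly Uniform Data

Lavie and Ringel show that the full parity $x_1\cdots x_d$ has exponential cross-dataset sample complexity on every dataset in the hypercube. On exactly uniform data the test error behaves in the same way. Indeed, the eigenvalue ordering in Section 3.1 gives $\lambda_d\le2^{1-d}$. Since $\mathrm{MSE}_q\ge(1-\mathcal L^{D,q})^2$, Eq. (1) shows that error $\eta$ requires $P\ge(1-\sqrt\eta)\sigma^22^{d-1}$.

Now fix a full FCN kernel, a ridge, $\eta\in(0,1)$ and $0<\epsilon<(1-\eta)/2$. Then

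$$P^*_\epsilon(x_1\cdots x_d,\eta)=\exp\big(\Theta(\sqrt d\,\log d)\big).$$

For the lower bound, use Theorem 4.1(a) and Eq. (5) with $r\sim c\sqrt d$. For small $c$, the central limit theorem gives $\lim\tau_d(r)>\epsilon/(1-\eta)$. For the upper bound, use Theorem 4.1(b) with $r\sim C\sqrt d$ and $C$ large.

*Whitening does not prevent the collapse.* Assume $r^2\ge2d$ and put $\tau=\tau_d(r)$. Since $\mathbb E_qt^4\le3d^2$, Cauchy–Schwarz shows that $\mathbb E_q[t^2\mid|t|\le r]$ lies between $d(1-\sqrt{6\tau})$ and $d$. Mixing in $q(\,\cdot\mid|t|=r)$ with a suitable weight at most $\sqrt{6\tau}$ restores $\mathbb E_pt^2=d$. By symmetry, $p$ then has mean zero and identity covariance. It is within $2\tau+\sqrt{6\tau}$ of $q$, and Theorem 4.1(b) still applies.

### 5.2 Single-Index Targets on the Sphere

The collapse also occurs for continuous data, and for any target that depends on one direction. For a function $Y$ on $\mathbb R$, let $W_{\ge\ell}(Y)$ be the sum of its squared normalized Hermite coefficients of degree at least $\ell$.

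**Proposition 5.1.** *Let $q$ be uniform on the sphere and $y=Y(x_1)$, with $Y$ continuous and $|Y|\le1$. Fix a full FCN kernel, a ridge, $\ell\ge1$ and $\epsilon\le1/2$. Put*

$$R=\sqrt{2\log(2/\epsilon)},\qquad r=\lceil4R\sqrt\ell\,\rceil,\qquad p=q(\,\cdot\mid|x_1|\le R).$$

*Then $\mathrm{TV}(p,q)\le\epsilon$. If $d\to\infty$ and $P/d^r\to\infty$, then*

$$\limsup\ \mathbb E_{D\sim p^P}\mathrm{MSE}_p\le(1+\sigma^{-2})^2\big(4W_{\ge\ell}(Y)+r^2e^{-r/2}\big).$$

*Moreover, $\|y_{\ge j}\|^2\to W_{\ge j}(Y)$ for each fixed $j$.*

The proof is in Appendix D.

For example, $Y(u)=\cos(u\sqrt{\ell/2})$ has Hermite weight $e^{-\ell/2}(\ell/2)^j/j!$ at each even degree $j$. Its total weight exceeds $1/2$. By Chebyshev's inequality, at most $8/\ell$ of it lies outside $[\ell/4,\ell)$. Proposition 5.1 thus shows that the spherical part of Theorem 3.1 also has the right order.

## 6 Outlook

Ideal eigenvalues do constrain the test error on nearby data, but they must be evaluated at degree $\sqrt{\ell\log(1/\epsilon)}$. An exponent proportional to $\ell$ is guaranteed only when $\epsilon$ is exponentially small in $\ell$. Closeness in total variation is a strong assumption, and our examples show that even this assumption does not turn the cross-dataset bound into a bound on test error with the same exponent.

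Three questions remain. First, the constant $128$ in Theorem 3.1 is not optimized. At constant accuracy we obtain the constant $\sqrt2$ only for parity, or under the tail condition of Theorem 4.2, and we do not know whether that condition can be removed. Second, we use a positive ridge, which enters the lower bounds only through Eq. (2). Third, our favorable perturbations depend on the target. It would be useful to know how often the light tails of real datasets have the same effect.

## A Proof of Theorem 3.1

### A.1 A Rank Bound

Let $\mathcal A,\mathcal A'$ be families of subsets of $[n]$ such that $|A\triangle A'|>r$ for all $A\in\mathcal A$ and $A'\in\mathcal A'$. For $F:\{\pm1\}^n\to\mathbb R$, with Fourier coefficients $\widehat F$, define the matrix

$$H_F=\big(\widehat F(A\triangle A')\big)_{A'\in\mathcal A',\,A\in\mathcal A}.$$

The subscript HS denotes the Hilbert–Schmidt norm and inner product.

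**Lemma A.1.** *Suppose that $F$ agrees with a polynomial of degree at most $r$ outside a fraction $\beta$ of the cube. Then for every $F'$ with $|F'|\le1$,*

$$2^{-n}|\langle H_F,H_{F'}\rangle_{\rm HS}|\le\sqrt{\beta\,2^{-n}|\mathcal A|\;\mathbb EF^2},\qquad 2^{-n}\|H_F\|^2_{\rm HS}\le\beta\|F\|_\infty^2 .$$

*Proof.* The matrix $H_F$ is a block of the operator of multiplication by $F$, written in the Fourier basis. Hence $\|H_F\|_{\rm op}\le\|F\|_\infty$ and $\operatorname{rank}H_F\le|\operatorname{supp}F|$. Parseval's identity gives $\|H_F\|_{\rm HS}^2\le|\mathcal A|\,\mathbb EF^2$.

Let $g$ be the polynomial. Then $H_g=0$, so $H_F=H_{F-g}$ has rank at most $\beta2^n$. The first claim follows because the trace norm is at most $\sqrt{\rm rank}$ times the HS norm, and $\|H_{F'}\|_{\rm op}\le1$. The second follows because the squared HS norm is at most the rank times the squared operator norm. ∎

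### A.2 Truncated Polynomials

**Lemma A.2.** *Let $q$ be a product measure, let $N,s\ge1$ be integers, and put $n=16s^2(2N-1)$. Let $g\in L^2(q)$ have degree at most $r<Ns$. Let $G=g1_\Omega$, where $q(\Omega^c)=b$. Then for every $\ell$ and every $|y|\le1$,*

$$|\langle G,y\rangle|\le\|G\|\Big(\|y_{<\ell}\|+\tfrac14\big(6e^{-\ell/n}\big)^N+\tfrac12\,9^{2N-1}\sqrt b\Big).$$

*Proof.* **Step 1: a random cube.** Independently draw $x,x'\sim q$ and a uniform map $h:[d]\to[n]$. For $z\in\{\pm1\}^n$, let $\xi(z)$ have $i$th coordinate $x_i$ if $z_{h(i)}=1$, and $x_i'$ otherwise.

Each $\xi(z)$ has law $q$. Each $g_S\circ\xi$ depends on at most $|S|$ bits of $z$, so $g\circ\xi$ has degree at most $r$. The function $G\circ\xi$ agrees with it outside the fraction $\beta$ of points with $\xi(z)\notin\Omega$, and $\mathbb E\beta=b$.

For fixed $h,z,z'$, the points $\xi(z)$ and $\xi(z')$ share the coordinates $i$ with $z_{h(i)}=z'_{h(i)}$. Their other coordinates are independent. Therefore

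$$\mathbb E_{x,x'}\big[G(\xi(z))\,y(\xi(z'))\big]=\sum_S\langle G_S,y_S\rangle\prod_{a\in h(S)}\frac{1+z_az_a'}2 .$$

Taking Fourier coefficients in $z$ and $z'$ gives

$$\mathbb E_{x,x'}\big[\widehat{G\circ\xi}(T)\ \widehat{y\circ\xi}(T)\big]=\sum_S\langle G_S,y_S\rangle\,2^{-|h(S)|}\,1[T\subseteq h(S)]. \tag{7}$$

**Step 2: blocks.** Split $[n]$ into $2N-1$ blocks of size $m=16s^2$. Call a set *small* in a block if it has at most $(m-s)/2$ elements there. Call it *large* if it has at least $(m+s)/2$.

For a uniform set, these two events have the same probability $\theta$. At most $s$ sizes lie strictly between the two thresholds, and each has probability at most $\sqrt{2/(\pi m)}$. So $1-2\theta\le1/\sqrt{8\pi}<1/5$. Thus $\theta>2/5$ and $\theta^{-3/2}<4$.

Given $h$ and $S$, let $A$ be a uniform subset of $[n]$ and $T$ an independent uniform subset of $h(S)$. Define

$$u_i=\theta^{-2}\Pr[\,A\text{ is small in block }i\text{ and }A\triangle T\text{ is large in block }i\,].$$

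Let $B$ be a set of at least $N$ blocks. Let $\mathcal A$ consist of the sets that are small in every block of $B$, and $\mathcal A'$ of those that are large in every block of $B$. Members of the two families differ in at least $Ns>r$ places, and $2^{-n}|\mathcal A|=\theta^{|B|}$.

By Eq. (7) and independence across blocks,

$$\mathbb E\,2^{-n}\langle H_{G\circ\xi},H_{y\circ\xi}\rangle_{\rm HS}=\theta^{2|B|}\sum_S\langle G_S,y_S\rangle\,\mathbb E_h\prod_{i\in B}u_i .$$

Lemma A.1 and Cauchy–Schwarz bound the absolute value of the left side by $\theta^{|B|/2}\sqrt b\,\|G\|$. Hence

$$\Big|\sum_S\langle G_S,y_S\rangle\,\mathbb E_h\prod_{i\in B}u_i\Big|\le4^{|B|}\sqrt b\,\|G\|\qquad\text{whenever }|B|\ge N. \tag{8}$$

**Step 3: the size of $u_i$.** Let $J$ be the part of block $i$ outside $h(S)$, and put $e_i=|J|/m$. We claim that

$$0\le1-u_i\le\tfrac32e_i. \tag{9}$$

Let $v$ and $v'$ be the conditional probabilities, given $A\cap J$, that $A$ is small and large in block $i$, respectively. Within this block, $A$ and $A\triangle T$ are conditionally independent copies given $A\cap J$. Therefore $\theta^2(1-u_i)=-\operatorname{Cov}(v,v')$. This is nonnegative, since $v$ decreases and $v'$ increases with $|A\cap J|$.

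For a symmetric function of $m$ bits, subsets of $J$ carry a fraction $\binom{|J|}j/\binom mj\le e_i$ of the Fourier weight at each level $j\ge1$ (cf. Dembo et al., 2001). So $v$ and $v'$ each have variance at most $e_i\theta(1-\theta)$. Cauchy–Schwarz and $(1-\theta)/\theta\le3/2$ now prove Eq. (9).

**Step 4: the filter.** Take $2N-1$ independent events with probabilities $u_i\in[0,1]$, and let $Q$ be the probability that at least $N$ of them occur. By inclusion–exclusion,

$$Q=\sum_{|B|\ge N}(-1)^{|B|-N}\binom{|B|-1}{N-1}\prod_{i\in B}u_i .$$

Put $\omega_S=\mathbb E_hQ\in[0,1]$. Every term of this expansion is covered by Eq. (8), so

$$\Big|\sum_S\omega_S\langle G_S,y_S\rangle\Big|\le\sum_B2^{|B|-1}4^{|B|}\sqrt b\,\|G\|\le\tfrac12\,9^{2N-1}\sqrt b\,\|G\|. \tag{10}$$

If fewer than $N$ events occur, at least $N$ fail. Hence $1-Q\le\sum_{|B|=N}\prod_{i\in B}(1-u_i)$. For $|B|=N$, the expectation $\mathbb E_h\prod_{i\in B}e_i$ is the probability that $h(S)$ misses $N$ given points, which is $(1-N/n)^{|S|}$. Using Eq. (9) and $\binom{2N-1}N\le4^{N-1}$, we obtain

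$$1-\omega_S\le\tfrac14\big(6e^{-|S|/n}\big)^N .$$

Splitting at degree $\ell$ and applying Cauchy–Schwarz gives

$$\Big|\sum_S(1-\omega_S)\langle G_S,y_S\rangle\Big|\le\|G\|\Big(\|y_{<\ell}\|+\tfrac14\big(6e^{-\ell/n}\big)^N\Big).$$

Adding Eq. (10) proves the lemma. ∎

### A.3 Product Measures

Take $N=\lceil L/18\rceil$ and $s=\lfloor r/N\rfloor+1$, so that $r<Ns$. We first check that $7n\le224Ns^2\le\ell$.

- If $r\ge N$, then $s\le2r/N$, and $224Ns^2\le896r^2/N\le16128\,r^2/L\le\ell$.
- If $r<N$, then $s=1$ and $N\ge2$. Hence $N\le L/9$, and $224N\le25L\le\ell$.

It follows that

$$(6e^{-\ell/n})^N\le e^{-5N}\le\epsilon^{1/4},\qquad \tfrac12\,9^{2N-1}\le\tfrac92\,81^{L/18}\le\tfrac92\,\epsilon^{-1/4}.$$

Let $g$ have degree at most $r$, and let $G$ and $b$ be as in Lemma A.2. That lemma and $\|y\|\le1$ give $|\langle G,y\rangle|\le\gamma\|G\|$, where

$$\gamma=\min\Big\{1,\ \|y_{<\ell}\|+\tfrac14\epsilon^{1/4}+\tfrac92\epsilon^{-1/4}\sqrt b\Big\}.$$

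Since $\gamma^2-\|y_{<\ell}\|^2\le2(\gamma-\|y_{<\ell}\|)$,

$$\int_\Omega(g-y)^2dq\ \ge\ \|G\|^2-2\gamma\|G\|+\|y\|^2-b\ \ge\ \|y\|^2-\gamma^2-b\ \ge\ \|y_{\ge\ell}\|^2-\Phi(b).$$

Here $\Phi(b)=b+\frac12\epsilon^{1/4}+9\epsilon^{-1/4}\sqrt b$. This function is increasing and concave, and $\Phi(\epsilon)\le11\epsilon^{1/4}$.

For a weight $0\le w\le1$, apply this inequality to the sets $\{w>v\}$ and integrate over $v\in[0,1]$. Jensen's inequality gives

$$\int w\,(g-y)^2dq\ge\|y_{\ge\ell}\|^2-\Phi\big(\mathbb E_q(1-w)\big). \tag{11}$$

Now let $w$ be the density of $\min(p,q)$ with respect to $q$. Then $p\ge wq$ and $\mathbb E_q(1-w)\le\epsilon$. Take $g=(\hat f_D)_{\le r}$, and put $a=\max\{0,\|y_{\ge\ell}\|^2-11\epsilon^{1/4}\}\le1$. The triangle inequality in $L^2(wq)$, with Eqs. (2) and (11), gives

$$\sqrt{\mathrm{MSE}_p}\ge\sqrt a-\tfrac12\sqrt{\Lambda_rP/\sigma^2},\qquad\text{so}\qquad\mathrm{MSE}_p\ge a-\sqrt{\Lambda_rP/\sigma^2}. \tag{12}$$

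This proves Eq. (4).

### A.4 The Sphere

Let $O$ be a Haar orthogonal matrix, and put $y^O(z)=y(Oz)$ for $z\in\{\pm1\}^d$. Each $Oz$ has law $q$. A polynomial of degree at most $r$ restricts to one on the rotated cube. Applying Eq. (11) on that cube and averaging over $O$ gives, by concavity,

$$\int w\,(g-y)^2dq\ge\mathbb E_O\|(y^O)_{\ge\ell}\|^2_{\rm cube}-11\epsilon^{1/4}. \tag{13}$$

Let $C_j$ be the Gegenbauer polynomial with $C_j(1)=1$, and let $y_j$ be the part of $y$ of degree $j$. The Funk–Hecke formula gives

$$\mathbb E_O\,y^O(z)y^O(z')=\sum_j\|y_j\|^2C_j(z\cdot z'/d).$$

So the expected Fourier weight of $y^O$ at level $i$ is $\sum_j\|y_j\|^2\pi_j(i)$, where each $\pi_j$ is a probability vector that does not depend on $y$. Taking $z$ and $z'$ with correlation $1/2$ shows that

$$\sum_i2^{-i}\pi_j(i)=\mathbb E\,C_j(t),$$

where $t$ is the average of $d$ independent signs of mean $1/2$. By Hoeffding's inequality, $\Pr[|t|>3/4]\le2e^{-d/32}$.

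Laplace's formula states that $C_j(t)=\mathbb E(t+\mathrm iu\sqrt{1-t^2})^j$, where $u$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The integrand has modulus at most one. It has modulus at most $(25/32)^{j/2}$ when $|t|\le3/4$ and $u^2\le1/2$. The spherical cap bound gives $\Pr[u^2>1/2]\le2e^{-(d-1)/4}$.

Hence, for $j\ge8\ell$ and $d\ge32\ell$,

$$\sum_{i<\ell}\pi_j(i)\le2^\ell\big((25/32)^{4\ell}+4e^{-\ell}\big)\le5e^{-\ell/4}\le5\epsilon^{1/4}.$$

The right side of Eq. (13) is therefore at least $\|y_{\ge8\ell}\|^2-16\epsilon^{1/4}$. We conclude as in Eq. (12). ∎

## B Proof of Theorem 4.1

**Part (a).** Fix the last $d-\ell$ coordinates and work on $\{\pm1\}^\ell$. Put $\tau=\tau_\ell(r)$, and let $\Omega$ omit a fraction $b$ of this cube.

The space $V$ of polynomials of degree less than $(\ell-r)/2$ has dimension $2^\ell\tau$. Its subspace of polynomials vanishing outside $\Omega$ has dimension at least $2^\ell(\tau-b)$. Let $(v_i)$ be an orthonormal basis of this subspace, and put

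$$W=\frac1{\dim V}\sum_iv_i^2 .$$

The squares of any orthonormal basis of $V$ sum to $\dim V$ at every point, as the character basis shows. Hence $0\le W\le1_\Omega$ and $\mathbb EW\ge1-b/\tau$.

If $g$ has degree at most $r$, then $Wg$ has degree less than $\ell$ and is orthogonal to $y$. Therefore

$$\mathbb E\,1_\Omega(g-y)^2\ge\mathbb E\,W(g-y)^2=\mathbb E\,Wg^2+\mathbb EW\ge1-b/\tau .$$

This bound is affine in $b$. Averaging over the fixed coordinates and over the level sets of the weight $w$ from Appendix A.3 gives $\int w(g-y)^2dq\ge1-\epsilon/\tau$. We conclude as in Eq. (12).

**Two standard facts.** The first is a leave-one-out bound (cf. Zhang, 2003). For every $g\in\mathcal H$,

$$\mathbb E_{D\sim p^P}\mathrm{MSE}_p\le(1+\sigma^{-2})^2\Big(\mathbb E_p(g-y)^2+\frac{\sigma^2\|g\|^2_{\mathcal H}}{P+1}\Big). \tag{14}$$

To see this, run KRR on $P+1$ points. The leave-one-out residual at $x_\mu$ equals the training residual divided by $\sigma^2[(K+\sigma^2I)^{-1}]_{\mu\mu}$. This divisor is at least $\sigma^2/(1+\sigma^2)$. Since KRR minimizes the regularized loss, the squared training residuals sum to at most $\sum_\mu(g-y)^2(x_\mu)+\sigma^2\|g\|_{\mathcal H}^2$. Exchangeability gives Eq. (14).

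For the second fact, let $\varphi(t)=\sum_{j\le r}c_jt^j$ and put $|\varphi|_\rho=\sum_j|c_j|\rho^j$. This norm is submultiplicative. An FCN kernel has feature map $(\sqrt{a_j}\,d^{-j/2}x^{\otimes j})_{j\ge0}$. So the function $g(x)=\varphi(v\cdot x)$ satisfies

$$\|g\|_{\mathcal H}^2\le\frac{|\varphi|_\rho^2}{\min_{j\le r}a_j},\qquad\rho=|v|\sqrt d. \tag{15}$$

**Part (b).** On the support of $p$, the sum $t$ takes values in $\{-r,-r+2,\dots,r\}$, and $y=(-1)^{(\ell-t)/2}$. Let $\varphi$ be the polynomial of degree at most $r$ that interpolates these $r+1$ values. With $\rho=\sqrt{\ell d}\ge r$, Lagrange's formula gives

$$|\varphi|_\rho\le\sum_{i=0}^r\frac{(\rho+r)^r}{2^r\,i!\,(r-i)!}=\frac{(\rho+r)^r}{r!}\le\Big(\frac{2e\rho}r\Big)^r .$$

Apply Eqs. (14) and (15) to $g=\varphi(t)$, which equals $y$ on the support of $p$, and use $4e^2<30$. ∎

## C Proofs of Theorem 4.2 and Corollary 4.3

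Here $o(1)$ refers to $L\to\infty$ and $\ell/L\to\infty$, with $\delta$ and $M$ fixed. It is uniform in all other quantities.

**Reduction to a bounded function.** Put $g=(\hat f_D)_{\le r}$. By Eq. (2), $\|\hat f_D-g\|^2\le\epsilon$. Define

$$\Omega=\{|\hat f_D|\le M,\ |\hat f_D-g|\le1\},\qquad G=g1_\Omega .$$

Then $q(\Omega^c)\le3\epsilon$, $|G|\le M+1$ and $\|\hat f_D1_\Omega-G\|^2\le\epsilon$. The function $1_\Omega(\hat f_D-y)^2$ is bounded by $(M+1)^2$. Hence

$$\mathrm{MSE}_p\ge\mathbb E_q1_\Omega(\hat f_D-y)^2-(M+1)^2\epsilon\ge\|G-y\|^2-o(1).$$

It suffices to prove that $\|G_{\ge\ell}\|=o(1)$.

**A random cube.** Put $n=\lceil8\ell/\delta\rceil$. Draw $x\sim q$ and a uniform map $h:[d]\to[n]$, and set $\xi(z)_i=x_iz_{h(i)}$. Again each $\xi(z)$ has law $q$, and $g\circ\xi$ has degree at most $r$.

Let $T(S)$ be the set of points of $[n]$ with an odd number of preimages in $S$. Then

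$$\mathbb E_x\,\widehat{G\circ\xi}(T)^2=\sum_{S:\,T(S)=T}\widehat G(S)^2 .$$

Take $\mathcal A=\{A:|A|<(n-r)/2\}$ and $\mathcal A'=\{A:|A|>(n+r)/2\}$. Averaging the second inequality of Lemma A.1 gives

$$\sum_S\omega_S\,\widehat G(S)^2\le3(M+1)^2\epsilon,\qquad\omega_S=\Pr_{h,A}\big[A\in\mathcal A,\ A\triangle T(S)\in\mathcal A'\big], \tag{16}$$

where $A$ is a uniform subset of $[n]$.

**A lower bound on $\omega_S$.** Let $|S|\ge\ell$ and $\ell'=\lceil(1-\delta)\ell\rceil$. We first show that $|T(S)|\ge\ell'$ with probability at least $1/2$.

Insert the elements of $S$ one at a time. Each insertion changes $|T|$ by one, and decreases it with probability $|T|/n$. Among the last $\ell$ insertions, let $X$ count the decreases made from a state with $|T|<2\ell$. Then $\mathbb EX\le2\ell^2/n\le\delta\ell/4$, so $X\le\delta\ell/2$ with probability at least $1/2$. If $|T|\ge2\ell$ at some time during these insertions, the final size is at least $\ell$. Otherwise it is at least $\ell-2X$. This proves the claim.

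Encode $A$ by signs, with $-1$ for membership. Let $U$ and $V$ be the sums of these signs inside and outside $T(S)$, respectively. The event in Eq. (16) is exactly $U>r+|V|$.

Given $T(S)$, the sums $U$ and $V$ are independent. By Chebyshev's inequality, $|V|\le\sqrt{2n}$ with probability at least $1/2$. If $|T(S)|\ge\ell'$, the terms of $U$ beyond the first $\ell'$ have a nonnegative sum with probability at least $1/2$. By Eq. (6),

$$\omega_S\ge\tfrac18\,\tau_{\ell'}\Big((1-\delta)\sqrt{2\ell L}+\sqrt{2n}\Big)=\epsilon^{1-\delta+o(1)} .$$

Equation (16) now gives $\|G_{\ge\ell}\|^2\le3(M+1)^2\epsilon^{\delta-o(1)}=o(1)$. This proves Theorem 4.2. ∎

**Proof of Corollary 4.3.** Suppose that $\mathbb E\,\mathrm{MSE}_p\le\epsilon$. Then some dataset has $\mathrm{MSE}_p\le\epsilon$. For this dataset, Markov's inequality gives $p(|\hat f_D|>2)\le\epsilon$.

Fix $\delta<c/2$ and put $r=\lfloor(1-\delta)\sqrt{2\ell L}\rfloor$. For large $L$ we have $\epsilon<c-\delta$, so the conclusion of Theorem 4.2 fails. When $\ell/L$ is also large, its hypothesis on $P$ must therefore fail. By Eq. (5), $P>\sigma^2\epsilon\binom d{r+1}$ for large $d$. Hence $\alpha\ge(1-\delta)\sqrt{2\ell L}$, and $\delta$ was arbitrary.

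Conversely, take the least $r\equiv\ell\pmod 2$ with $r\ge\sqrt{2\ell\log(2/\epsilon)}$. Equation (6) gives $2\tau_\ell(r)\le\epsilon$. By Theorem 4.1(b), parity reaches error $\epsilon$ with $O(d^r)$ samples. ∎

## D Proof of Proposition 5.1

The spherical cap bound gives $q(|x_1|>R)\le2e^{-R^2/2}=\epsilon$.

As $d\to\infty$, the coordinate $x_1$ converges to a standard Gaussian in law and in all moments. By rotational symmetry, $y_{<j}$ is the projection of $Y(x_1)$ onto the polynomials in $x_1$ of degree less than $j$. This proves that $\|y_{\ge j}\|^2\to W_{\ge j}(Y)$.

Let $\psi=\sum_{j<\ell}c_j\mathsf h_j$ be the truncation of $Y$ in the orthonormal Hermite basis, so that $\sum_jc_j^2\le1$. Since $p\le2q$,

$$\limsup_{d\to\infty}\ \mathbb E_p(\psi(x_1)-y)^2\le2W_{\ge\ell}(Y).$$

Let $\varphi$ be the Taylor polynomial of $\psi$ at zero of degree $r$. If $r\ge\ell$, then $\varphi=\psi$.

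Suppose instead that $r<\ell$. We use $\mathsf h_j'=\sqrt j\,\mathsf h_{j-1}$ and Cramér's inequality $|\mathsf h_j(u)|\le1.09\,e^{u^2/4}$. They give

$$|\psi^{(r+1)}(u)|\le1.09\sqrt\ell\;\ell^{(r+1)/2}e^{u^2/4}.$$

By Taylor's theorem, for $|u|\le R$,

$$(\varphi(u)-\psi(u))^2\le1.2\,\ell\,e^{R^2/2}\Big(\frac{eR\sqrt\ell}{r+1}\Big)^{2(r+1)}\le1.2\,\ell\,e^{R^2/2}\,2^{-r}.$$

From $R\ge1$ and $4R\sqrt\ell\le r<\ell$ we get $\ell\le r^2/16$ and $R^2/2\le r/32$. So the right side is at most $\frac12r^2e^{-r/2}$.

In both cases, $g=\varphi(x_1)$ satisfies

$$\limsup_{d\to\infty}\ \mathbb E_p(g-y)^2\le4W_{\ge\ell}(Y)+r^2e^{-r/2}.$$

The coefficients of $\varphi$ do not depend on $d$, so Eq. (15) gives $\|g\|_{\mathcal H}^2=O(d^r)$. Equation (14) completes the proof. ∎
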